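# Limits of Target Detection by Rigid Formations of UAVs Tracking High-Frequency Lissajous Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how small a target can be detected with certainty by a rigid formation of unmanned aerial vehicles (UAVs) that tracks Lissajous curves exactly. The formation is smaller than the curves, the vehicles keep a fixed safety distance, and all frequencies tend to infinity while the numbers of vehicles and curves stay fixed. On a single curve, a fixed small formation does essentially no better than one vehicle. If the formation is redesigned for each route, the best factor by which it reduces the detectable radius is of the order of the square root of the number of vehicles divided by its logarithm. For large teams, we determine the leading constant within a factor that tends to two for small formations. Examples show that the safety distance and the growth of all frequencies are both needed.

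**Keywords:** *formation flight; multiple UAVs; search mission; Lissajous curves; covering radius; correspondence coloring.*

**Mathematics Subject Classification (2020):** 90B40, 93A16, 52C15, 05D40.

## 1 Introduction

A group of searchers is expected to outperform a single one. If $N$ vehicles fly abreast along straight lanes, their tracks can be interleaved so that the unexplored strips become $N$ times narrower. Lissajous curves are an attractive alternative to straight lanes because they are periodic and simple to generate. It is natural to ask whether they give a formation the same advantage.

Díaz-Castillo, López-Gutiérrez, Cetina-Denis and Cruz-Hernández [6] keep five quadrotors in a rigid line by backstepping control and fly the line along Lissajous curves. They reduce the unexplored zones by choosing denser curves, comparing formation shapes and flying two curves in succession. With frequencies up to 6, their simulations reach a coverage of 92.12%. We ask how far these three devices can improve the worst case.

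Bazaei, Yong and Moheimani [1] compute the resolution of a single Lissajous scan in microscopy. It is inversely proportional to the frequencies and will be our benchmark. Kovács [7] uses simulation to compare Lissajous scans with other patterns for rigid arrays of detectors.

Borkar, Hangal, Arya, Sinha and Vachhani [5] prove coverage and collision avoidance for agents spread along one Lissajous curve, and Boldrer et al. [4] give a distributed strategy of this kind. Their agents share one track and the formation changes shape. In [6] the tracks are different translates of one curve. For that setting we know of no earlier limit on the benefit of $N$ vehicles beyond counting area, which allows a factor of order $N$.

We consider formations that are smaller than the curves and keep a fixed safety distance, in the limit where all frequencies grow. We prove that:

(i) no choice of formations, phases and a fixed number of curves reduces the radius of the largest undetected target by more than a factor $O(\sqrt N/\ln N)$, at equal flight distance;

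(ii) a finely perturbed square grid attains this order;

(iii) for small formations, the factor is essentially at most 2 for a line, and essentially at most 1 for any fixed formation on a single curve.

Section 2 states the problem and the results. Section 3 describes the curves through their phases. Section 4 proves the lower bound for the undetected target, and Section 5 designs the formations that match it. Section 6 treats fixed and line formations, including that of [6]. Section 7 concludes the paper.

## 2 Problem Statement

Fix amplitudes $A,B>0$ and a number $0<\kappa<1$. Put

$$\mathcal B=(-A,A)\times(-B,B),\qquad \mathcal B_\kappa=[-\kappa A,\kappa A]\times[-\kappa B,\kappa B],\qquad \sigma_\kappa=\frac1{\sqrt{1-\kappa^2}}.$$

The search area $Q\subset\mathcal B$ is a fixed closed rectangle containing the origin in its interior.

A *Lissajous curve* $\Gamma$ with coprime positive integer frequencies $p,q$ is given by

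$$x=A\cos(pt+\alpha_0),\qquad y=B\cos(qt+\beta_0),\qquad 0\le t\le2\pi. \tag{1}$$

Its *phase* is $\delta=q\alpha_0-p\beta_0$ modulo $2\pi$, and its *size* is $\omega=\sqrt{A^2p^2+B^2q^2}$. By the Minkowski and Cauchy–Schwarz inequalities, its length lies between $4\omega$ and $\sqrt2\,\pi\omega<4.45\,\omega$. Thus $\omega$ measures the distance flown.

A *route* consists of $K$ such curves $\Gamma_1,\dots,\Gamma_K$ with parameters $p_k,q_k,\delta_k,\omega_k$. Its size is $\omega=\sum_k\omega_k$.

A *formation* is a list of $N$ offsets $\Delta_e=(a_e,b_e)\in\mathcal B_\kappa$. It is *$d$-separated* if any two offsets are at distance at least $d$. We assume exact tracking, so the union of the tracks is

$$\mathcal T=\bigcup_{e,k}(\Gamma_k+\Delta_e).$$

As in [6], a circular target is detected when a track meets it. All targets of radius $r$ centered in $Q$ are detected exactly when $r\ge R$, where

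$$R=\max_{z\in Q}\operatorname{dist}(z,\mathcal T).$$

For one vehicle with zero offset on one curve, the best value of $R$ is asymptotic to $\pi AB/(2\omega)$. This follows from Lemma 3.1(b) and Theorem 2.2(a) below; compare [1]. We therefore define the *gain* by

$$G=\frac{\pi AB}{2\omega R}. \tag{2}$$

**Definition 2.1** A sequence of routes and formations, indexed by $n$, is *admissible* if $N$ and $K$ do not depend on $n$, all formations are $d$-separated for one $d>0$, and all frequencies $p_k,q_k$ tend to infinity. Its *asymptotic gain* is $\limsup_n G_n$. We write $G^*(N)$ for the supremum of the asymptotic gains of all admissible sequences with $N$ vehicles.

The supremum includes all $K$ and $d$, and the formation may be redesigned for each route.

**Theorem 2.1** *As $N\to\infty$,*

$$(2-o(1))\frac{\sqrt N}{\ln N}\le G^*(N)\le(4\sigma_\kappa+o(1))\frac{\sqrt N}{\ln N}. \tag{3}$$

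*The left bound is achieved with $K=1$ and $\delta=\pi/2$, along any sequence of coprime pairs with $p,q\to\infty$. The formations that achieve it are $c_0/\sqrt N$-separated, with $c_0>0$ independent of $N$.*

The order $1/\sqrt N$ is the largest possible separation of $N$ points in $\mathcal B_\kappa$. Note also that $\sigma_\kappa\to1$ as $\kappa\to0$.

**Theorem 2.2** *Consider an admissible sequence with any number of vehicles.*

*(a) If $K=1$ and the formation does not depend on $n$, the asymptotic gain is at most $\sigma_\kappa$.*

*(b) If each formation lies on a line, the asymptotic gain is at most $2\sigma_\kappa$ for every $K$. For $N\ge2$, some such sequence with $K=1$ has asymptotic gain at least $2-O(1/N)$.*

Enlarging $Q$ cannot decrease $R$. The upper bounds for the gain therefore also hold for search areas that extend beyond $\mathcal B$, such as the one in [6].

## 3 Phase Model of the Lissajous Curves

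Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\|u\|$ be the distance from $u$ to $2\pi\mathbb Z$. Define

$$\theta(x)=\arccos\frac xA,\qquad \varphi(y)=\arccos\frac yB,\qquad h_\delta(u,v)=\min\|\pm u\pm v-\delta\|,$$

where the minimum is over the four choices of signs. The function $h_\delta(u,v)$ is 1-Lipschitz in each of $u,v,\delta$. For $\delta=\pm\pi/2$ it equals

$$h(u,v)=\min_\pm\operatorname{dist}\Big(u\pm v,\ \frac\pi2+\pi\mathbb Z\Big)\le\frac\pi2. \tag{4}$$

Since $p$ and $q$ are coprime, the points $(pt+\alpha_0,qt+\beta_0)\in\mathbb T^2$ are exactly the solutions $(\theta_0,\varphi_0)$ of $q\theta_0-p\varphi_0=\delta$. Hence

$$\Gamma=\{(A\cos\theta_0,B\cos\varphi_0):\ q\theta_0-p\varphi_0=\delta\text{ in }\mathbb T\}. \tag{5}$$

For $z=(x,y)\in\mathcal B$ put $h_\Gamma(z)=h_\delta(q\theta(x),p\varphi(y))$. By (5), $z\in\Gamma$ if and only if $h_\Gamma(z)=0$.

**Lemma 3.1** *Let $\Gamma$ have size $\omega$, and let $z\in\mathcal B$.*

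*(a) If the closed disk of radius $r$ about $z$ lies in $\mathcal B_{\kappa'}$, where $\kappa'<1$, and $h_\Gamma(z)>\sigma_{\kappa'}\omega r/(AB)$, then the disk misses $\Gamma$.*

*(b) If $\operatorname{dist}(z,\partial\mathcal B)>\pi AB/\omega$, then $\operatorname{dist}(z,\Gamma)\le AB\,h_\Gamma(z)/\omega$.*

**Proof.** The gradient of each function $\pm q\theta(x)\pm p\varphi(y)$ has norm

$$\left(\frac{q^2}{A^2-x^2}+\frac{p^2}{B^2-y^2}\right)^{1/2}. \tag{6}$$

This is at most $\sigma_{\kappa'}\omega/(AB)$ on $\mathcal B_{\kappa'}$, which gives (a).

The norm (6) is at least $\omega/(AB)$ on $\mathcal B$. Take the function that realizes $h_\Gamma(z)\le\pi$, and follow its gradient line from $z$ at unit speed toward the nearest value in $\delta+2\pi\mathbb Z$. That value is reached within length $AB\,h_\Gamma(z)/\omega$, before the line can leave $\mathcal B$. This gives (b). □

The next lemma is the source of all our lower bounds. By moving the target, one can shift the phases of vehicles with different limiting abscissas independently. It is an equidistribution statement for dilated curves in a torus, of the kind studied by Randol [10]. Here the curve changes with $n$, and offsets may merge at arbitrary rates.

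**Lemma 3.2** *Let $I=[-\iota A,\iota A]$, where $0<\iota<1-\kappa$. Let the integers $q_k^{(n)}$, $1\le k\le K$, tend to infinity, and let $a_e^{(n)}\to\bar a_e$ in $[-\kappa A,\kappa A]$, $1\le e\le N$. Let $X$ be the set of the limits $\bar a_e$. After passing to a subsequence, there are a closed subgroup $H\subset\mathbb T^K$ and points $u_e\in\mathbb T^K$ with the following properties.*

*(a) Under the Haar probability measure of $H$, each coordinate is uniform on $\mathbb T$.*

*(b) For all $(s_a)_{a\in X}\in H^X$ and $\varepsilon>0$, the set of $x\in I$ such that*

$$\big\|q_k^{(n)}\theta(x-a_e^{(n)})-(u_e+s_{\bar a_e})_k\big\|<\varepsilon\quad\text{for all }e,k$$

*has measure bounded away from zero for large $n$.*

*(c) If $a_e^{(n)}=a_{e'}^{(n)}$ for all $n$, then $u_e=u_{e'}$.*

**Proof.** Write $\mathbf q^{(n)}=(q_k^{(n)})_k$. By a diagonal argument, we may assume that for each $\mathbf m\in\mathbb Z^K$ the sequence $|\mathbf m\cdot\mathbf q^{(n)}|$ is bounded or tends to infinity. The vectors of the first kind form a subgroup $\Lambda$. Put

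$$H=\{s\in\mathbb T^K:\ \mathbf m\cdot s=0\text{ for all }\mathbf m\in\Lambda\}.$$

By duality, the characters that are trivial on $H$ are exactly those indexed by $\Lambda$. No nonzero multiple of a coordinate vector lies in $\Lambda$. Hence $\int_H\exp(\mathrm i\,ls_k)\,ds=0$ for all integers $l\ne0$, which proves (a).

Let $\mu_n$ be the distribution of $(q_k^{(n)}\theta(x-a_e^{(n)}))_{e,k}\in\mathbb T^{NK}$ when $x$ is uniform on $I$. Pass to a subsequence on which $\mu_n$ converges weakly to some $\mu$. Choose $(u_e)_e$ in the support of $\mu$. Then (c) holds.

We claim that $\mu$ is invariant under translation by $(s_{\bar a_e})_e$. This gives (b): the translated point lies in the support of $\mu$, and $\liminf\mu_n(U)\ge\mu(U)>0$ for every open neighborhood $U$ of it.

The translation multiplies the Fourier coefficient of $\mu$ with index $(\mathbf m_e)_e$ by

$$\exp\Big(\mathrm i\sum_{a\in X}\mathbf M_a\cdot s_a\Big),\qquad \mathbf M_a=\sum_{e:\ \bar a_e=a}\mathbf m_e.$$

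This factor is 1 if all $\mathbf M_a$ lie in $\Lambda$. Suppose that some $\mathbf M_a$ does not. We must show that the coefficient vanishes. It is the limit of $|I|^{-1}\int_I\exp(\mathrm iF_n)\,dx$, where

$$F_n(x)=\sum_e(\mathbf m_e\cdot\mathbf q^{(n)})\,\theta(x-a_e^{(n)}).$$

For each $a\in X$, apply Newton's interpolation formula to $\xi\mapsto\theta(x-\xi)$ at the nodes $a_e^{(n)}$ that tend to $a$, allowing repeated nodes. This gives

$$F_n(x)=\sum_{a\in X}\sum_j C^{(n)}_{a,j}D^{(n)}_{a,j}(x),\qquad C^{(n)}_{a,0}=\mathbf M_a\cdot\mathbf q^{(n)}.$$

Here $D^{(n)}_{a,j}$ is the divided difference of order $j$ at the first $j+1$ of these nodes, and the numbers $C^{(n)}_{a,j}$ do not depend on $x$. By the Hermite–Genocchi formula, $D^{(n)}_{a,j}$ tends to $(-1)^j\theta^{(j)}(x-a)/j!$ in $C^2(I)$.

Our supposition implies that $\lambda_n=\max_{a,j}|C^{(n)}_{a,j}|\to\infty$. Along a further subsequence, $F_n/\lambda_n$ tends in $C^2(I)$ to a combination $F$ of the functions $\theta^{(j)}(x-a)$ whose coefficients are not all zero.

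Let $a_0$ be the smallest $a$ that occurs in $F$ with a nonzero coefficient. Then $F'$ is analytic on $[-\iota A,\ a_0+A)$. As $x\uparrow a_0+A$, the terms with $a>a_0$ stay bounded. On the other hand, $\theta^{(j+1)}(x-a_0)$ is asymptotic to a nonzero multiple of $(a_0+A-x)^{-j-1/2}$. The term with $a=a_0$ and the largest $j$ dominates, so $F'$ is not identically zero. Hence it has finitely many zeros in $I$.

Remove from $I$ small open intervals around these zeros. On the remainder, $|F_n'|\ge c\lambda_n$ and $|F_n''|\le C\lambda_n$ for large $n$ and some constants $c,C>0$. One integration by parts shows that the integral of $\exp(\mathrm iF_n)$ over the remainder is $O(1/\lambda_n)$. The removed length is arbitrarily small, so the Fourier coefficient is zero. □

## 4 Lower Bound for the Undetected Target

### 4.1 The graph of a formation

Given $N$ distinct offsets, let $X$ be the set of their abscissas and $Y$ the set of their ordinates. The *graph of the formation* is the bipartite graph with classes $X$ and $Y$ and one edge $a_eb_e$ for each vehicle $e$. It has $N$ edges and no multiple edges.

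**Definition 4.1** A bipartite graph with classes $X,Y$ is *$g$-avoidable* if the following holds. Let $S,S'$ be probability spaces. For each edge $e$, let $F_e\subset S\times S'$ be a measurable set all of whose sections, in both directions, have measure at most $g$. Then there are points $s_a\in S$ for $a\in X$ and $t_b\in S'$ for $b\in Y$ such that $(s_a,t_b)\notin F_e$ for every edge $e=ab$.

**Proposition 4.1** *Suppose that the formations of an admissible sequence converge, and that the graph of the limit is $g$-avoidable for some $g>0$. Then the asymptotic gain is at most $2\sigma_\kappa/g$.*

**Proof.** The limit offsets $(\bar a_e,\bar b_e)$ are distinct because the formations are $d$-separated. Pass to a subsequence on which $G_n$ tends to its upper limit, $\delta_k\to\bar\delta_k$ and $\omega_k/\omega\to w_k$. Then $\sum_kw_k=1$.

Take $\kappa'\in(\kappa,1)$ so close to $\kappa$ that the rectangle $I\times J=\mathcal B_{(\kappa'-\kappa)/2}$ lies in $Q$. Apply Lemma 3.2 to the abscissas, obtaining $H$ and $u_e$. Apply it to the ordinates, with $B,\varphi,p_k$ in place of $A,\theta,q_k$, obtaining $H'$ and $v_e$.

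Let $F_e$ be the set of $(s,t)\in H\times H'$ such that

$$h_{\bar\delta_k}\big((u_e+s)_k,(v_e+t)_k\big)\le\frac{\pi g w_k}4\quad\text{for some }k.$$

For fixed $t$ and $k$, this inequality confines $s_k$ to four arcs of length $\pi gw_k/2$. By Lemma 3.2(a), it has probability at most $gw_k$. The same holds with $s$ and $t$ exchanged. Thus every section of $F_e$ has Haar measure at most $g$. Avoidability gives $s_a\in H$ and $t_b\in H'$ with

$$h_{\bar\delta_k}\big((u_e+s_{\bar a_e})_k,(v_e+t_{\bar b_e})_k\big)>\frac{\pi g w_k}4\quad\text{for all }e,k. \tag{7}$$

These finitely many inequalities are strict. By Lemma 3.2(b), for all large $n$ there is a point $z\in I\times J$ with

$$h_{\Gamma_k}(z-\Delta_e)>\frac{\pi g\,\omega_k}{4\omega}\quad\text{for all }e,k.$$

Put $r=\pi gAB/(4\sigma_{\kappa'}\omega)$. Since $r\to0$, the disks of radius $r$ about the points $z-\Delta_e$ eventually lie in $\mathcal B_{\kappa'}$. By Lemma 3.1(a), the target of radius $r$ at $z$ meets no track. Hence $R\ge r$ and $G_n\le2\sigma_{\kappa'}/g$. Finally, let $\kappa'\downarrow\kappa$. □

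### 4.2 Avoiding all the vehicles

Avoidability is a measurable version of correspondence coloring. For triangle-free graphs of maximum degree $D$, Bernshteyn [3], extending results of Johansson and Molloy [9], showed that $(1+o(1))D/\ln D$ colors suffice in correspondence coloring. We borrow the coupon collector idea behind that bound. A separate proof is needed because our forbidden sets are not matchings and we control only the number of edges.

**Lemma 4.1** *Let $(\Omega,\nu)$ be a probability space, $g>0$ and $0<\varepsilon\le1$. Let $E_1,\dots,E_l$, with $l\le D$, be independent, jointly measurable random subsets of $\Omega$. Suppose that always $\nu(E_i)\le g$, and that $P_i(t):=\Pr(t\in E_i)\le\varepsilon/4$ for all $t$. Put $\zeta=\exp(-(1+2\varepsilon)gD)$. Then*

$$\Pr\Big(\nu\big(\Omega\setminus\textstyle\bigcup_iE_i\big)\le\zeta/2\Big)\le\exp\Big(-\dfrac{\varepsilon\zeta}{2g}\Big).$$

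**Proof.** Let $\gamma=1+\varepsilon$ and $U_i=\Omega\setminus(E_1\cup\dots\cup E_i)$. Define

$$M_i=\int_{U_i}\prod_{j>i}(1-\gamma P_j)\,d\nu,\qquad Z_i=\int_{U_{i-1}\cap E_i}\prod_{j>i}(1-\gamma P_j)\,d\nu.$$

Then $M_l=\nu(U_l)$ and $0\le Z_i\le g$. The conditional mean of $Z_i$ given $E_1,\dots,E_{i-1}$ is

$$\bar Z_i=\int_{U_{i-1}}P_i\prod_{j>i}(1-\gamma P_j)\,d\nu,$$

so $M_i-M_{i-1}=\gamma\bar Z_i-Z_i$.

By convexity and $\exp(\varepsilon)-1\le\gamma\varepsilon$, we have $\exp(\varepsilon Z_i/g)\le1+\gamma\varepsilon Z_i/g$. The conditional mean of the left side is thus at most $\exp(\gamma\varepsilon\bar Z_i/g)$. Therefore $\exp(-\varepsilon M_i/g)$ is a supermartingale.

Next, $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$. Since $P_j\le\varepsilon/4$, this gives $1-\gamma P_j\ge\exp(-(1+2\varepsilon)P_j)$. Also $\int P_j\,d\nu\le g$ by Fubini's theorem. Jensen's inequality now yields $M_0\ge\zeta$.

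It follows that $\mathbb E\exp(-\varepsilon M_l/g)\le\exp(-\varepsilon\zeta/g)$, and Markov's inequality completes the proof. □

**Lemma 4.2** *Fix $0<c<1/2$. For all sufficiently large $N$, every bipartite graph with $N$ edges and no multiple edges is $g$-avoidable for $g=c\ln N/\sqrt N$.*

**Proof.** Discard isolated vertices, so that each class has at most $N$ vertices. Choose $\varepsilon\in(0,1]$ with $(1+2\varepsilon)c<1/2$. Put $D=\sqrt N$, so that $\zeta=N^{-(1+2\varepsilon)c}$ in Lemma 4.1. The ratio $\zeta/g$ grows at least as a positive power of $N$. Hence, for large $N$,

$$g\le\frac{2g}\zeta\le\frac\varepsilon4,\qquad N\exp\Big(-\frac{\varepsilon\zeta}{2g}\Big)<1. \tag{8}$$

Call a vertex $b\in Y$ *heavy* if its degree exceeds $D$, and *light* otherwise. There are at most $D$ heavy vertices. As there are no multiple edges, each $a\in X$ has at most $D$ edges to heavy vertices.

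First choose $t_b\in S'$ independently at random for all heavy $b$. For $a\in X$, let $S_a$ be the set of $s\in S$ such that $(s,t_b)\notin F_{ab}$ for all heavy neighbors $b$ of $a$. Each such neighbor removes a set of measure at most $g$, and removes any given $s$ with probability at most $g$. By Lemma 4.1, (8) and a union bound, we can fix the heavy values so that every $S_a$ has measure greater than $\zeta/2$.

Now choose $s_a\in S_a$ independently, using the normalized measure of $S_a$. All edges to heavy vertices are then satisfied. Let $b$ be light. Each of its at most $D$ neighbors $a$ forbids the set $\{t:(s_a,t)\in F_{ab}\}$, of measure at most $g$. A given $t$ lies in this set with probability at most $2g/\zeta$. By Lemma 4.1 and (8) again, with positive probability every light vertex retains an allowed value $t_b$. □

**Proof of the right inequality in (3).** Take an admissible sequence. Pass to a subsequence on which $G_n$ tends to its upper limit and the formations converge. For $c<1/2$ and $N\ge N_0(c)$, Proposition 4.1 and Lemma 4.2 bound the asymptotic gain by

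$$\frac{2\sigma_\kappa}{c}\,\frac{\sqrt N}{\ln N}.$$

The threshold $N_0(c)$ does not depend on $K$ or $d$, and $c$ may be arbitrarily close to $1/2$. □

## 5 Formation Design for Target Detection

The preceding proof suggests that the formation hardest to avoid has a complete bipartite graph, that is, it is a square grid. By Theorem 2.2(a), a fixed grid gains almost nothing. We therefore perturb it on the scale of the spacing between the tracks. The perturbation comes from a first moment argument like those used for coloring lower bounds in [2, 8].

Fix $\tau>0$ with $[-2\tau,2\tau]^2\subset\mathcal B_\kappa$ and $Q'=Q+[-2\tau,2\tau]^2\subset\mathcal B$. From now on, $C$ denotes constants that depend only on $A,B,Q,\tau$.

Let $m=\lfloor\sqrt N\rfloor$ and $d=\tau/m$. For $(x,y)\in Q$ and $1\le i,j\le m$, put

$$\alpha_i(x)=-\theta'(x-id),\qquad \beta_j(y)=-\varphi'(y-jd).$$

These functions are $C$-Lipschitz, and $\alpha_i\ge1/A$, $\beta_j\ge1/B$.

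**Lemma 5.1** *Fix $\varepsilon>0$ and put $\rho=(1+\varepsilon)\pi\ln m/(2m)$. For large $m$ there are numbers $\xi_{ij},\eta_{ij}\in[0,m]$ with the following property. For all $(x,y)\in Q$ and $s,t\in\mathbb T^m$, some pair $(i,j)$ satisfies*

$$h\big(s_i+\alpha_i(x)\xi_{ij},\ t_j+\beta_j(y)\eta_{ij}\big)\le\rho+\frac4m. \tag{9}$$

**Proof.** Choose all $\xi_{ij},\eta_{ij}$ independently and uniformly in $[0,m]$. Fix $x,y,s,t$.

If $(u,v)$ is uniform on $\mathbb T^2$, then so is $(u+v,u-v)$. By (4), the probability that $h(u,v)\le\rho$ is then $1-(1-2\rho/\pi)^2$.

The two arguments of $h$ in (9) are independent and uniform on intervals of lengths at least $m/A$ and $m/B$. Their joint density on $\mathbb T^2$ is therefore at least $1-C/m$ times the uniform density. For large $m$, the left side of (9) is thus at most $\rho$ with probability at least $(2+\varepsilon)\ln m/m$. These events are independent for the $m^2$ pairs. The probability that all of them fail is at most

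$$\exp\big(-(2+\varepsilon)m\ln m\big).$$

Restrict each $s_i$ and $t_j$ to $4m$ equally spaced points of $\mathbb T$. Restrict $(x,y)$ to a net of at most $Cm^4$ points of $Q$, so fine that rounding changes every $\alpha_i$ and $\beta_j$ by at most $m^{-2}$. The number of restricted choices is at most

$$Cm^4(4m)^{2m}=\exp\big((2+o(1))m\ln m\big).$$

By a union bound, some values $\xi_{ij},\eta_{ij}$ give a pair with $h\le\rho$ for every restricted choice. Rounding an arbitrary choice changes each argument of $h$ by at most $2/m$. This proves (9). □

**Proof of the left inequality in (3).** Use one curve with $\delta=\pi/2$, and let $p,q\to\infty$. Give $m^2$ vehicles the offsets

$$\Delta_{ij}=\Big(id+\frac{\xi_{ij}}q,\ jd+\frac{\eta_{ij}}p\Big),\qquad1\le i,j\le m.$$

At most $2m$ vehicles remain. Place them at distinct points $(id,jd)$ with $0\le i,j\le m$ and $ij=0$. For large $p,q$, the formation lies in $[-2\tau,2\tau]^2$ and is $d/2$-separated, where $d/2\ge\tau/(2\sqrt N)$.

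Let $z=(x,y)\in Q$. Put $s_i=q\theta(x-id)$ and $t_j=p\varphi(y-jd)$. By Taylor's formula, uniformly in $z$,

$$q\theta\Big(x-id-\frac{\xi_{ij}}q\Big)=s_i+\alpha_i(x)\xi_{ij}+O\Big(\frac{m^2}q\Big),$$

$$p\varphi\Big(y-jd-\frac{\eta_{ij}}p\Big)=t_j+\beta_j(y)\eta_{ij}+O\Big(\frac{m^2}p\Big).$$

For large $p,q$, Lemma 5.1 therefore gives a vehicle with $h_\Gamma(z-\Delta_{ij})\le\rho+5/m$. The point $z-\Delta_{ij}$ lies in the compact set $Q'\subset\mathcal B$, so Lemma 3.1(b) applies and $R\le AB(\rho+5/m)/\omega$. By (2),

$$G\ge\frac{\pi}{2(\rho+5/m)}=\frac m{(1+\varepsilon)\ln m+10/\pi}=\frac{2-o(1)}{1+\varepsilon}\,\frac{\sqrt N}{\ln N}.$$

Since $\varepsilon$ is arbitrary, Theorem 2.1 follows. □

## 6 Application to Fixed and Line Formations

### 6.1 Fixed formations

**Proof of Theorem 2.2(a).** We follow the proof of Proposition 4.1. Since $K=1$, Lemma 3.2(a) gives $H=H'=\mathbb T$. By Lemma 3.2(c), $u_e$ depends only on $a_e$, and $v_e$ only on $b_e$.

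Choose $u^0\in\{0,\pi\}$ with $\|u^0-\bar\delta_1\|\ge\pi/2$. We can select $s_a$ and $t_b$ so that $u_e+s_{a_e}=u^0$ and $v_e+t_{b_e}=0$ for all vehicles. Since $h_{\bar\delta_1}(u^0,0)\ge\pi/2$, inequality (7) holds for every $g<2$. The rest of that proof uses only (7) and gives the bound $2\sigma_\kappa/g$. Let $g\uparrow2$. □

Geometrically, there is a place near the center where a largest cell of each of the $N$ tracks has almost the same midpoint.

In [6] the amplitudes are $A=B=3$ m, and the offsets are $(a_e,0)$ with $a_e\in\{0,\pm0.5,\pm1\}$ m. Thus $\kappa=1/3$, and the asymptotic gain of the five quadrotors on a single curve is at most $3/\sqrt8<1.061$. The effect already appears at moderate frequencies.

**Example 6.1** Let this formation track

$$x=3\sin(20t+\pi),\qquad y=3\sin(19t+\pi/2).$$

Here $\delta=-\pi/2$ and $\omega=3\sqrt{761}$, so $\pi AB/(2\omega)<0.1709$ m. At $z=(0,\,3\sin(\pi/40))$, the phases of vehicle $e$ are

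$$u=\frac{19\pi}2+19\arcsin\frac{a_e}3,\qquad v=10\pi-\frac\pi2.$$

We have $19\arcsin\frac16=\pi+0.0399\ldots$ and $19\arcsin\frac13=2\pi+0.1737\ldots$ By (4), $h_\Gamma(z-\Delta_e)>1.396$ for all five vehicles.

The disks of radius $0.145$ about the points $z-\Delta_e$ lie in the region $|x|\le1.15$, $|y|\le0.39$, where (6) is less than $9.61$. Since $0.145\cdot9.61<1.396$, a target of radius $0.145$ m at $z$ is not detected. Hence $G<1.18$ for every search area containing $z$.

This target is larger than the $0.12$ m target used in the repeated tests of [6], although the curve is more than three times as long as the densest curve flown there.

### 6.2 Line formations

**Proof of Theorem 2.2(b).** A limit of collinear formations is collinear. Its graph is a star if the line is horizontal or vertical, and a matching otherwise. Such a graph is $g$-avoidable for every $g<1$: give the center of each component any value, and then give each leaf a value outside its one forbidden section. Proposition 4.1, applied to convergent subsequences, gives the bound $2\sigma_\kappa$.

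For the second statement take $K=1$, $\delta=\pi/2$ and the slightly tilted line

$$\Delta_e=\Big(ed,\ \frac{e\pi B}{Np}\Big),\qquad e=0,\dots,N-1, \tag{10}$$

with $d=\tau/N$ and $p\ge\pi B/\tau$. Fix $z=(x,y)\in Q$, and write $u_e=q\theta(x-a_e)$ and $v_e=p\varphi(y-b_e)$.

The increments $v_{e+1}-v_e$ lie in $[\pi/N,\,C/N]$. So the numbers $2v_e$ cross an interval of length at least $\pi$ in steps of at most $C/N$, and one of them is within $C/N$ of $\pi/2+\pi\mathbb Z$. For this vehicle, $u_e+v_e$ and $u_e-v_e$ are antipodal on $\mathbb R/\pi\mathbb Z$ up to $C/N$. By (4), $h(u_e,v_e)\le\pi/4+C/N$. For large $p,q$, Lemma 3.1(b) gives $G\ge2-C/N$. □

For the line of [6], no combination of a fixed number of curves therefore has asymptotic gain above $2.13$.

### 6.3 Discussion

The line (10) also shows that neither the safety distance nor the growth of all frequencies can be dropped from Theorem 2.1.

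**Proposition 6.1** *Let $K=1$, $\delta=\pi/2$, $p\ge\pi B/\tau$ and $0\le d\le\tau/N$. The formation (10) satisfies*

$$G\ge\frac{Ap}\omega\cdot\frac N{1+CN^2qd}.$$

**Proof.** For $l\in\mathbb Z$ put

$$y_l(x)=B\cos\frac{q\theta(x)+\pi/2+l\pi}p.$$

By (5) and the evenness of the cosine, all points $(x,y_l(x))$ lie on $\Gamma$. Consecutive values $y_l(x)$ differ by at most $\pi B/p$, and they come within $\pi B/p$ of both $B$ and $-B$.

For $(x,y)\in Q$, the ordinate $y$ therefore lies between two consecutive values. Hence there are $l$ and $e$ with

$$|y-y_l(x)-b_e|\le\frac{\pi B}{2Np}.$$

Vehicle $e$ passes through $(x,\ y_l(x-ed)+b_e)$, and $|y_l(x-ed)-y_l(x)|\le CNqd/p$. Thus

$$R\le\frac{\pi B}{2Np}\,(1+CN^2qd),$$

and (2) gives the claim. □

With $d=0$ and $Ap\ge Bq$, the gain is at least $N/\sqrt2$, but the distance between the vehicles tends to zero as $p\to\infty$. With $q=1$ and a sufficiently small fixed $d>0$, the vehicles stay apart and $\liminf_{p\to\infty}G\ge N/2$. In this case only one frequency grows, and the curve resembles a system of parallel lanes.

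Two limitations remain. First, the limit in the frequencies is taken with $N$, $K$ and $d$ fixed, and Lemma 3.2 gives no rate. The theorems therefore make no claim about the low frequencies simulated in [6]. Second, the constants in (3) differ by the factor $2\sigma_\kappa$. A factor 2 also separates the upper and lower bounds in [3] for correspondence coloring of regular triangle-free graphs, and we have not closed this gap.

## 7 Conclusions

We have found the order of the best worst-case gain of a rigid formation that is smaller than its Lissajous curves and keeps a fixed safety distance, as all frequencies tend to infinity. The order is $\sqrt N/\ln N$, and a square grid perturbed according to the frequencies attains it. Combining any fixed number of curves does not improve this order. For small formations, a line gains at most a factor of about 2, and a fixed formation on a single curve gains essentially nothing. A gain proportional to $N$ is recovered if one of the two frequencies is kept equal to 1 and the safety distance is small enough.

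## References

[1] A. Bazaei, Y. K. Yong and S. O. R. Moheimani. High-speed Lissajous-scan atomic force microscopy: Scan pattern planning and control design issues. *Review of Scientific Instruments* **83** (2012) 063701.

[2] A. Bernshteyn. The asymptotic behavior of the correspondence chromatic number. *Discrete Mathematics* **339** (2016) 2680–2692.

[3] A. Bernshteyn. The Johansson–Molloy theorem for DP-coloring. *Random Structures & Algorithms* **54** (2019) 653–664.

[4] M. Boldrer, L. Lyons, L. Palopoli, D. Fontanelli and L. Ferranti. Time-inverted Kuramoto model meets Lissajous curves: Multi-robot persistent monitoring and target detection. *IEEE Robotics and Automation Letters* **8** (2023) 240–247.

[5] A. V. Borkar, S. Hangal, H. Arya, A. Sinha and L. Vachhani. Reconfigurable formations of quadrotors on Lissajous curves for surveillance applications. arXiv:1812.04904 (2018).

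[6] R. Díaz-Castillo, R. M. López-Gutiérrez, J. J. Cetina-Denis and C. Cruz-Hernández. Formation flight of UAVs for search and detection missions by tracking time-variable trajectories. *Nonlinear Dynamics and Systems Theory* **25** (3) (2025) 315–337.

[7] A. Kovács. Scanning strategies for imaging arrays. arXiv:0806.4888 (2008).

[8] D. Král', O. Pangrác and H.-J. Voss. A note on group colorings. *Journal of Graph Theory* **50** (2005) 123–129.

[9] M. Molloy. The list chromatic number of graphs with small clique number. *Journal of Combinatorial Theory, Series B* **134** (2019) 264–284.

[10] B. Randol. The behavior under projection of dilating sets in a covering space. *Transactions of the American Mathematical Society* **285** (1984) 855–859.
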